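\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sen}{\operatorname{sen}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Snode}{S_{\mathrm{node}}}
\newcommand{\Stime}{S_{\mathrm{time}}}
\newcommand{\Sone}{S_{\mathrm{one}}}

\title{Resource Costs and the Limits of the\\ Generalized Optimality Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized optimality equations of Ortega and Braun replace the maxima and minima of a decision tree by free energies, with one resource parameter per node. Here we ask whether another rule can approach the perfectly rational value with fewer resources, measured by the sensitivity of its choices to the utilities. For Minimax the answer is no: on every tree with $N$ leaves, the product of error and sensitivity is at least $\log N-O(\log\log N)$, and the free energy attains $\log N$. With chance nodes the answer is yes. On trees of depth $T$ with $K$ moves per decision, the best priors and temperatures lose a factor $\Theta(\min\{T,\log\log K\})$ in the worst case. Temperatures that depend only on time lose $\Theta(\sqrt{\log N})$. Attaching temperatures to whole trajectories removes the loss: it is asymptotically optimal for Expectimax, including the constant, and asymptotically within a factor of two for Expectiminimax. The loss also appears in repeated play, where every choice of node temperatures can have suboptimal regret by an unbounded factor.
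\end{abstract}

\section{Introduction}

Expectimax, Minimax and Expectiminimax evaluate a decision tree by taking maxima, minima and expectations from the leaves up. An agent that follows these rules must resolve arbitrarily small differences in utility, because any such difference can change its choice completely.

A bounded rational agent responds more gradually. \citet{OB12} model this by giving each node a prior and an inverse temperature, which they interpret as the resources spent there \citep[see also][]{OBDKT15}. Their \emph{generalized optimality equations} return the three classical rules in the limit of infinite resources. They emphasize that the temperatures may depend on the node and not only on the time step. This leaves open how the resources should be allocated, how much the freedom to allocate them is worth, and whether a different rule could use them better.

These are questions about smoothing in the sense of \citet{Nes05}. For a single maximum of $N$ numbers, the free energy has the optimal order of error, $\log N$ \citep{EMMZ20}, and \citet{SG25} give a lower bound of about $0.81\log N$ for convex smoothings. On trees, weighted sums of local entropies are known as dilated entropies \citep{HGPS10}. For a single learner whose transitions are chosen by an adversary, equal weights are optimal up to logarithmic factors \citep{FKF24}, and in fact give the minimax order of regret on every tree \citep{SFRJF26}. The trees of Ortega and Braun differ in two respects: minimum nodes make the value nonconvex, and the chance probabilities are known.

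In this paper we compare the generalized optimality equations with all smooth rules on the same tree, and we determine the largest possible improvement. It is a factor $1+o(1)$ for Minimax and an unbounded, doubly logarithmic factor for Expectimax and Expectiminimax. We also construct a rule that realizes the improvement. Proofs are collected in the appendix.

\section{Bounded Rational Valuations}

\subsection{Free Energy Valuations}

A \emph{decision tree} is a finite rooted tree with a set $\Z$ of $N$ leaves. Each internal node is a maximum node, a minimum node, or a chance node with fixed positive transition probabilities. Nodes of the first two kinds are \emph{decision nodes} and have at least two children. We write $xa$ for the child of $x$ reached by move $a$. Rewards are accumulated into a utility function $U\in\R^\Z$.

We assume that every path from the root to a leaf contains a decision node. Other paths only add a linear term to the value, and conditioning them away changes none of the ratios studied below. Logarithms are natural, and $C$ denotes a positive universal constant that may change from line to line.

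A \emph{policy} $\pi$ gives a distribution $\pi(\cdot|x)$ at every decision node. Let $\pi^+(x)$, $\pi^-(x)$ and $c(x)$ be the products of the probabilities of the maximizer's, the minimizer's and the chance moves leading to $x$. Put $\pi(x)=\pi^+(x)\pi^-(x)$, so that $x$ is reached with probability $\Prob_\pi(x)=c(x)\pi(x)$. As vectors indexed by the leaves, each of $\pi$, $\pi^+$ and $\pi^-$ ranges over a polytope defined by linear equations and nonnegativity; this is the sequence form \citep{vS96}. The Expectiminimax value is
\[
V_*(U)=\max_{\pi^+}\min_{\pi^-}\E_\pi U .
\]

\begin{definition}[Free Energy Valuation]
Choose a positive prior policy $Q$ and finite inverse temperatures $\beta(x)$, positive at maximum nodes and negative at minimum nodes. Put $V_z=U(z)$ at the leaves, take expectations at chance nodes, and at decision nodes put
\begin{equation}\label{eq:goe}
V_x=\frac1{\beta(x)}\log\sum_a Q(a|x)\,e^{\beta(x)V_{xa}} .
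\end{equation}
The value $V(U)$ at the root is a \emph{free energy valuation}. Its \emph{equilibrium policy} is $P(a|x)=Q(a|x)e^{\beta(x)(V_{xa}-V_x)}$.
\end{definition}

These are the generalized optimality equations. The gradient $\nabla V(U)$ is the equilibrium distribution over the leaves.

\subsection{Resource Costs}

A general rule has no temperatures, so we need a measure of resources that can be read from its behavior. For a single decision node, $|\beta|$ is exactly the Lipschitz constant of the equilibrium distribution as a function of the utilities, from $\ell_\infty$ to $\ell_1$. We use this quantity in general.

\begin{definition}[Price of a Valuation]
A \emph{valuation} is any differentiable function $V:\R^\Z\to\R$ with finite \emph{error} and \emph{sensitivity},
\[
\err(V)=\sup(V-V_*)-\inf(V-V_*),\qquad
\sen(V)=\sup_{U\ne U'}\frac{\|\nabla V(U)-\nabla V(U')\|_1}{\|U-U'\|_\infty}.
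\]
Its \emph{price} is $\err(V)\sen(V)$.
\end{definition}

The error is twice the uniform distance to $V_*$ after the best constant shift. The price is unchanged by the rescaling $V(U)\mapsto V(\lambda U)/\lambda$, which multiplies all inverse temperatures by $\lambda$. A valuation of price $p$ therefore reaches error $\epsilon$ at sensitivity $p/\epsilon$.

For a given tree we define four infimal prices,
\[
S\le \Snode\le \Stime\le \Sone .
\]
The first is over all valuations and the second is over free energy valuations. The third requires $|\beta(x)|$ to depend only on the depth of $x$, and the fourth requires it to be constant. Priors are unrestricted throughout. The ratio $\Snode/S$ measures how far the generalized optimality equations can be improved.

The next lemma controls the price of a free energy valuation. Given a policy $\pi$ and $h\in[-1,1]^\Z$, let $\Var_x$ be the variance of $\E_\pi[h\mid xa]$ under $a\sim\pi(\cdot|x)$.

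\begin{lemma}\label{lem:calc}
Let $V$ be a free energy valuation.
\begin{enumerate}
\item[(a)] $\sen(V)\le\max_{\pi,h}\sum_x\Prob_\pi(x)|\beta(x)|\Var_x$, with equality if there are no minimum nodes.
\item[(b)] For every set $D$ of decision nodes, $\sum_{x\in D}\Prob_\pi(x)\Var_x\le\Prob_\pi(\text{the path meets }D)$.
\item[(c)] Let $r(z)$ be the sum of $|\beta(x)|^{-1}\log(1/Q(a|x))$ over the decisions leading to $z$. Some free energy valuation with the same temperatures has error at most $\max_\pi\E_\pi r$. If there are no minimum nodes, then $\err(V)=\max_\pi\E_\pi r$.
\end{enumerate}
\end{lemma}

\section{Limits of the Optimality Equations}

\subsection{Minimax Trees}

Without chance nodes, the optimal price is determined to first order by the number of leaves.

\begin{theorem}\label{thm:minimax}
For every tree without chance nodes,
\[
\log N-2\log\log N-C\;\le\; S\;\le\;\Sone\;\le\;\log N .
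\]
\end{theorem}

Thus the shape of the tree and the ownership of its nodes do not affect the leading term. Neither node-specific temperatures nor any other valuation can improve it.

For a single node, the bound follows from the random sign argument for prediction with expert advice \citep{CB97}. Reducing a game to that case by fixing one player's strategy is not enough: in the alternating binary tree only about $\sqrt N$ leaves remain. We instead make the errors caused by the two players add up.

Call a pair $(A,B)$ of positive integers \emph{feasible} if the following can be arranged. Delete some subtrees, leaving each remaining internal node at least one child. Give each remaining leaf a row in $\{1,\dots,A\}$ and a column in $\{1,\dots,B\}$. In the resulting game, the maximizer can force any prescribed row, and the minimizer can force any prescribed column.

\begin{lemma}\label{lem:young}
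Every tree without chance nodes has a feasible pair with $AB\ge N/(1+\log N)$.
\end{lemma}

\subsection{Trees with Chance Nodes}

With chance nodes, a large subtree may be reached only rarely, so counting leaves is no longer adequate. Define
\begin{equation}\label{eq:gamma}
\Gamma=\max_\pi\;\E_\pi\sqrt{1+\log\frac1{\pi(z)}}\;\ge 1 .
\end{equation}
This expression resembles the majorizing measure functionals for Gaussian processes \citep{Tal14}. Let $Q_*$ be a maximizer, and put $s(x)=\sqrt{1+\log(1/Q_*(x))}$ for every node $x$.

\begin{lemma}\label{lem:equal}
The policy $Q_*$ is positive, and $|\E_\pi s(z)-\Gamma|\le\frac12$ for every policy $\pi$.
\end{lemma}

We now use $s(z)$ as the inverse temperature of the whole trajectory $z$.

\begin{definition}[Trajectory Valuation]
\[
V_{\mathrm{traj}}(U)=\max_{\pi^+}\min_{\pi^-}\;
\E_\pi\left[U(z)+\frac1{s(z)}\log\frac{\pi^-(z)}{\pi^+(z)\,Q_*^-(z)}\right].
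\]
\end{definition}

This is a two-player version of the weighted entropy regularizers used by \citet{BDHN19} and \citet{FKS21}. The temperature at which a decision is charged now depends on what happens after that decision.

\begin{theorem}\label{thm:general}
On every tree, $V_{\mathrm{traj}}$ has price at most $(\Gamma+\frac32)^2$, and $S\ge\Gamma^2/C$. Moreover, uniformly over trees as $\Gamma\to\infty$,
\[
S\ge\bigl(\tfrac12-o(1)\bigr)\Gamma^2,
\qquad\text{and}\qquad
S=(1+o(1))\,\Gamma^2\quad\text{if there are no minimum nodes.}
\]
\end{theorem}

\subsection{Node-Specific Temperatures}

In \eqref{eq:goe}, one temperature governs all the comparisons made at a node. The following tree exploits this.

\begin{definition}[Stopping Tree]
The tree $\mathcal T_J$ has stages $0,\dots,J$, with the root at stage $0$. A node at stage $J$ is a leaf. A node at stage $j<J$ is a maximum node with $2^{4^j}$ \emph{stopping moves}, each leading to a leaf, and two \emph{continuing moves}. Each continuing move leads to its own fair chance node, whose two children are a leaf and a node at stage $j+1$.
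\end{definition}

An agent can stop only once, so it should have to pay for only one of the large menus. In \eqref{eq:goe}, however, the precision needed for each menu is also applied to the two continuing moves, and this cost recurs at every stage.

\begin{theorem}\label{thm:node}
On $\mathcal T_J$ we have $\Gamma\le4$ and $S\le31$, whereas $\Snode\ge\frac{\log2}{4}J$. This gap has the largest possible order: over all trees of depth at most $T\ge1$ with at most $K\ge2$ moves per decision,
\[
\sup\frac{\Snode}{S}=\Theta\bigl(\min\{T,\log\log 2K\}\bigr).
\]
\end{theorem}

The allocation in the upper bound is explicit. After very small prior probabilities have been raised, $|\beta(x)|$ is essentially the largest value of $s$ among the children of $x$. Resources should therefore grow as the square root of the information spent along the path.

Splitting a decision into binary decisions of the same player changes neither $V_*$ nor $S$. By the case $K=2$, it always makes the generalized optimality equations optimal up to a universal constant. Binary decisions do not help in the same way if the temperatures depend only on time.

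\begin{theorem}\label{thm:time}
Over trees with at most $N$ leaves, the suprema of $\Sone/S$, $\Stime/S$ and $\Stime/\Snode$ are all $\Theta(\sqrt{\log N})$. The lower bounds hold on Expectimax trees with binary decisions.
\end{theorem}

This gives the exact order of the largest gain from making temperatures node-specific.

\subsection{Repeated Decisions}

The price also limits performance in a task whose definition does not involve sensitivity. Consider a tree without minimum nodes that is played $n$ times, with utilities $U_1,\dots,U_n\in[-1,1]^\Z$. In round $t$ the agent plays the policy with leaf distribution $\nabla V(Y_{t-1})$, where $Y_t=U_1+\dots+U_t$. Its worst-case regret is
\[
R_n(V)=\sup_{U_1,\dots,U_n}\Bigl\{V_*(Y_n)-\sum_{t=1}^n\langle\nabla V(Y_{t-1}),U_t\rangle\Bigr\}.
\]

\begin{theorem}\label{thm:regret}
For every $n$, a rescaling of $V_{\mathrm{traj}}$ has regret at most $(\Gamma+\frac32)\sqrt{2n}$. On the other hand,
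\[
\liminf_{n\to\infty}\;\inf_V\frac{R_n(V)}{\sqrt n}\ge\sqrt{\Snode/2},
\]
where the infimum is over all free energy valuations.
\end{theorem}

On $\mathcal T_J$, regret $8\sqrt n$ is therefore achievable. For large $n$, equilibrium play has regret at least $0.29\sqrt{Jn}$, however its priors and temperatures are tuned to the tree and to $n$.

\section{Discussions \& Conclusions}

The efficiency of the generalized optimality equations depends on the presence of chance nodes. For Minimax, a single magnitude of the inverse temperature is optimal to first order. This extends the single-node lower bounds of \citet{EMMZ20} and \citet{SG25} to all Minimax trees, with the sharp constant and without convexity. With known chance probabilities, node-specific temperatures can save a factor of order $\sqrt{\log N}$, and other valuations can save a further factor of order $\log\log K$, but no more. In particular, the optimality of dilated entropy for adversarial transitions \citep{FKF24,SFRJF26} does not carry over to known transitions, even with arbitrary weights.

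Our bounds concern the worst case over utilities, with the valuation chosen before the utilities are known. They measure the precision of a rule and do not bound its running time. When maximum, minimum and chance nodes all occur, Theorem~\ref{thm:general} determines the leading term of $S$ only within a factor of two. Its exact form remains open.

\appendix
\section{Proofs}

Throughout, $\Lambda=\Gamma+\frac12$, and $m_k$ is the expected maximum of $k$ independent standard normal variables. We use two classical facts. First, $m_1=0$ and $m_k^2=2\log k-\log\log k+O(1)$ for $k\ge2$ \citep[Section~28.6]{Cra46}. Second, this maximum $M$ satisfies $\E e^{\lambda(M-m_k)}\le e^{\lambda^2/2}$ for all real $\lambda$ \citep[Theorem~5.5]{BLM13}.

\subsection{Proof of Lemma~\ref{lem:calc}}

\begin{proof}
(a) Differentiating \eqref{eq:goe} gives $dV_x[h]=\E_P[h\mid x]$ and
\[
d^2V_x[h,h']=\sum_aP(a|x)\,d^2V_{xa}[h,h']
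+\beta(x)\operatorname{Cov}_{a\sim P(\cdot|x)}\bigl(dV_{xa}[h],dV_{xa}[h']\bigr).
\]
At chance nodes the same formula holds with $\beta=0$. The sensitivity is the supremum of $|d^2V[h,h']|$ over all $U$ and all $h,h'\in[-1,1]^\Z$. Unrolling the recursion and applying Cauchy--Schwarz gives the bound.

Every positive policy $\pi$ is an equilibrium policy: take $U(z)$ to be the sum of $\beta(x)^{-1}\log(\pi(a|x)/Q(a|x))$ over the decisions leading to $z$. If all $\beta(x)$ are positive, taking $h'=h$ and using continuity in $\pi$ gives equality.

(b) Condition on the first node of $D$ on the path. From there on, $\E_\pi[h\mid x]$ is a martingale with values in $[-1,1]$. The expected sum of its squared increments is at most one.

(c) Split $r=r^++r^-$ according to the player who moves. At a maximum node,
\[
\max_a\Bigl\{V_{xa}-\frac1{\beta(x)}\log\frac1{Q(a|x)}\Bigr\}\le V_x\le\max_aV_{xa},
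\]
and the mirror inequalities hold at a minimum node. By induction, $V_*(U-r^+)\le V(U)\le V_*(U+r^-)$. Hence
\[
V_*(U)\le V(U+r^+)\le V_*(U+r)\le V_*(U)+\max_\pi\E_\pi r .
\]
The functions $V_x(U+r^+)-V_x(r^+)$ satisfy \eqref{eq:goe} with the same temperatures, the new prior being the equilibrium policy for the utility $r^+$. This proves the first claim.

Without minimum nodes we have $0\le V_*-V\le\max_\pi\E_\pi r$, with $V_*(0)=V(0)$. Let $\pi$ be a deterministic policy maximizing $\E_\pi r$. Put $U=0$ on the leaves that it can reach and $U=-M$ elsewhere. Then $V_*(U)=0$, and $V(U)\to-\E_\pi r$ as $M\to\infty$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:young}}

\begin{proof}
Merging labels shows that decreasing either coordinate of a feasible pair preserves feasibility. The feasible pairs thus form a Young diagram, analogous to the one that \citet{Gre76} associates with a partial order. We show by induction that there are at least $N$ of them. For a leaf, $(1,1)$ is feasible.

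Suppose the root is a maximum node, and fix $B$. Let $A_a$ be the number of feasible pairs with second coordinate $B$ in the subtree after move $a$, and suppose that some $A_a$ is positive. Delete the subtrees with $A_a=0$. In the others realize $(A_a,B)$, with disjoint sets of rows and a common set of columns. The maximizer can force any row by entering the subtree that contains it. The minimizer can force any column in each subtree. So there are at least $\sum_aA_a$ feasible pairs with second coordinate $B$, and summing over $B$ completes the step. At a minimum node, exchange rows and columns.

Every feasible pair has $A,B\le N$. If $M$ is the largest feasible product $AB$, then $N\le\sum_{A\le N}M/A\le M(1+\log N)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\begin{proof}
For the upper bound take $|\beta|=1$, and let $Q$ be uniform over the leaves. Then $r=\log N$, and Lemma~\ref{lem:calc} gives a valuation with sensitivity at most $1$ and error at most $\log N$.

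\emph{A test for valuations.} This step applies to every tree. Call a centered Gaussian vector $G$ \emph{admissible} if it has the covariance of a centered random vector $\sigma\in[-1,1]^\Z$. Let $V$ be a valuation and $L=\sen(V)$. Then
\begin{equation}\label{eq:taylor}
|V(U+h)-V(U)-\langle\nabla V(U),h\rangle|\le\tfrac L2\|h\|_\infty^2 .
\end{equation}
Adding $n$ independent copies of $t\sigma/\sqrt n$ to $U$, one at a time, therefore changes the expectation of $V$ by at most $Lt^2/2$. Since $V-V_*$ is bounded, $V$ has linear growth, and the central limit theorem gives $|\E V(U+tG)-V(U)|\le Lt^2/2$. For admissible $G,G'$, comparing the means of $V-V_*$ at $U+tG$ and at $U-t'G'$ yields
\begin{equation}\label{eq:test}
\err(V)\ge\E V_*(U+tG)-\E V_*(U-t'G')-\tfrac L2(t^2+t'^2).
\end{equation}

\emph{The lower bound.} Take the feasible pair of Lemma~\ref{lem:young}. Put $U=0$ on the remaining leaves. On a deleted subtree put $U=-M$ if it was cut from a maximum node, and $U=M$ if it was cut from a minimum node.

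Take independent standard normal variables $g_i,g'_j$. On a remaining leaf in row $i$ and column $j$, put $G=g_i$ and $G'=g'_j$. On deleted leaves put $G=G'=0$. Replacing the normal variables by random signs shows that both vectors are admissible.

Let $t,t'\ge0$. The maximizer can force the best row unless the minimizer enters a deleted subtree, so $V_*(U+tG)\ge\min\{M,t\max_ig_i\}$. Likewise $V_*(U-t'G')\le-\min\{M,t'\max_jg'_j\}$. Letting $M\to\infty$ in \eqref{eq:test} gives
\[
\err(V)\ge tm_A+t'm_B-\tfrac L2(t^2+t'^2).
\]
Optimizing over $t$ and $t'$, and using $A,B\le N$, we obtain
\[
\err(V)\,L\ge\tfrac12(m_A^2+m_B^2)\ge\log(AB)-\log\log N-C\ge\log N-2\log\log N-C. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:equal}}

\begin{proof}
The objective in \eqref{eq:gamma} is $\sum_zc(z)\phi(\pi(z))$, where $\phi(y)=y\sqrt{1+\log(1/y)}$. The function $\phi$ is smooth on $(0,1]$ and has slope $+\infty$ at zero. If $Q_*$ had a zero coordinate, mixing in a little of a positive policy would increase the objective. So $Q_*$ is positive and lies in the relative interior of the polytope.

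The derivative in every direction $\pi-Q_*$ therefore vanishes. Since $\phi'(Q_*(z))=s(z)-1/(2s(z))$, this means
\[
\E_\pi s-\E_{Q_*}s=\E_\pi\frac1{2s}-\E_{Q_*}\frac1{2s}.
\]
Now use $\E_{Q_*}s=\Gamma$ and $s\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Write $I^\pm(z)=\log(1/Q_*^\pm(z))$, so that $s^2=1+I^++I^-$.

\emph{Error of the trajectory valuation.} With $\xi=\pi^+$ and $\eta=\pi^-$, the objective is
\[
F(\xi,\eta)=\sum_zc\,\xi\eta\Bigl[U+\frac1s\log\frac1\xi+\frac1s\log\frac\eta{Q_*^-}\Bigr].
\]
It is continuous, concave in $\xi$ and convex in $\eta$, so it has a saddle point. From $\log y\le y$ we get
\[
0\le\xi\log\frac1\xi\le\xi I^++Q_*^+,\qquad
-Q_*^-\le\eta\log\frac\eta{Q_*^-}\le\eta I^- .
\]
Both $cQ_*^+\eta$ and $c\,\xi Q_*^-$ are probability vectors, and $s\ge1$. Hence
\[
-1\le F-\E_\pi U\le\E_\pi s+1\le\Lambda+1,
\]
and $\err(V_{\mathrm{traj}})\le\Lambda+2$.

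\emph{Sensitivity of the trajectory valuation.} Every saddle point is positive. Otherwise take the first move of probability zero on some path, say a move of the maximizer. Below it lies a leaf with $\xi=0<\eta$. Mixing $\xi$ with a positive policy of weight $\epsilon$ gains order $\epsilon\log(1/\epsilon)$ and loses $O(\epsilon)$, a contradiction. The minimizer's case is symmetric.

A saddle point is thus a stationary point on the affine hulls of the two polytopes. Linearize the stationarity equations for a change of $U$ in a direction $h\in[-1,1]^\Z$. The diagonal blocks of the Hessian are
\[
F_{\xi\xi}=-\operatorname{diag}\frac{c\eta}{s\xi},\qquad
F_{\eta\eta}=\operatorname{diag}\frac{c\xi}{s\eta}.
\]
Test the two linearized equations against $\dot\xi$ and $\dot\eta$ respectively, and subtract. The mixed terms cancel. With $u=\dot\xi/\xi$ and $v=\dot\eta/\eta$, what remains is
\begin{equation}\label{eq:lin}
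\E_\pi\frac{u^2+v^2}{s}=\E_\pi[h(u-v)].
\end{equation}
Taking $h=0$ shows that the linearized system is nonsingular. By the implicit function theorem the saddle point varies smoothly with $U$, and $\nabla V_{\mathrm{traj}}=c\,\xi\eta$. The derivative of this gradient in the direction $h$ has $\ell_1$ norm $\E_\pi|u+v|$. Cauchy--Schwarz, Lemma~\ref{lem:equal} and \eqref{eq:lin} give
\[
(\E_\pi|u+v|)^2+(\E_\pi|u-v|)^2\le2\Lambda\,\E_\pi\frac{u^2+v^2}s\le2\Lambda\,\E_\pi|u-v| .
\]
Since $2\Lambda y-y^2\le\Lambda^2$ for all $y$, we get $\E_\pi|u+v|\le\Lambda$. The price is at most $\Lambda(\Lambda+2)\le(\Gamma+\frac32)^2$.

\emph{Noise for the lower bound.} We encode the maximizer's strategies by arithmetic coding, so that all branches of chance and of the opponent share one code. The noise is modeled on successive refinement codes \citep{EC91}.

Assign a half-open interval of length $Q_*^+(x)$ to every node $x$. The root receives $[0,1)$. A maximum node partitions its interval among its children, and any other node passes its whole interval to each child. For each $\omega\in[0,1)$, the maximizer has a strategy that keeps $\omega$ in the current interval.

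Fix an integer base $d$ large enough that $\mu=m_{d-2}-1$ is positive, and put $\rho=\mu/\sqrt{\log d}$. For a leaf $z$ let
\[
k(z)=\max\{0,\lfloor I^+(z)/\log d\rfloor-1\},
\]
and let the word $w(z)$ consist of the first $k(z)$ base-$d$ digits of the left endpoint of its interval. Attach an independent standard normal variable $g_w$ to every nonempty word. Put
\[
G(z)=\frac1{\sqrt{k(z)}}\sum_{i=1}^{k(z)}g_{w(z)_{\le i}},
\]
with $G(z)=0$ when $k(z)=0$.

For words of lengths $k,k'\ge1$ whose longest common prefix has length $\ell$, the covariance is $\ell/\sqrt{kk'}$. To realize it with signs, give the words of length one independent uniform signs. Give each word of length $i\ge2$ the sign of its parent times an independent sign of mean $\sqrt{(i-1)/i}$. The covariance is then $\sqrt{\ell/k}\sqrt{\ell/k'}$. Hence $G$ is admissible.

Choose the digits of $\omega$ successively from $\{1,\dots,d-2\}$, each time maximizing the normal variable attached to the new prefix. The successive maxima $M_i$ are independent, and Gaussian concentration gives $\E e^{2(\mu-M_i)}\le1$. By the maximal inequality for nonnegative supermartingales, $\Delta=\sup_{k\ge0}\sum_{i\le k}(\mu-M_i)$ satisfies $\Prob(\Delta>y)\le e^{-2y}$. Thus $\E\Delta\le\frac12$.

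Suppose that the interval of $z$ contains $\omega$ and that $k=k(z)\ge1$. The interval has length at most $d^{-k-1}$, and digit $k+1$ of $\omega$ is nonzero. So $w(z)$ is a prefix of $\omega$, and $G(z)\ge\mu\sqrt k-\Delta$. The last inequality is trivial when $k=0$. Since $k(z)\ge I^+(z)/\log d-2$, for each realization of $G$ the maximizer can force a leaf with
\[
G(z)\ge\rho\sqrt{I^+(z)}-\sqrt2\mu-\Delta .
\]
The same construction with $Q_*^-$ gives an admissible $G'$ for which the minimizer can force $G'(z)\ge\rho\sqrt{I^-(z)}-\sqrt2\mu-\Delta'$, where $\E\Delta'\le\frac12$.

\emph{Combining the players.} Put $U_0=\frac\rho2(\sqrt{I^-}-\sqrt{I^+})$. Since $\sqrt{I^+}+\sqrt{I^-}\ge s-1$, the maximizer can force
\[
U_0+G\ge\tfrac\rho2(s-1)-\sqrt2\mu-\Delta .
\]
By Lemma~\ref{lem:equal}, the mean of $s$ is at least $\Gamma-\frac12$ whatever the opponent does. Together with the symmetric bound for the minimizer, this gives
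\[
W:=\E V_*(U_0+G)-\E V_*(U_0-G')\ge\rho\,\Gamma-C_d,
\]
where $C_d$ depends only on $d$.

Apply \eqref{eq:test} with $U=tU_0$ and $t'=t\ge0$. As $V_*$ is positively homogeneous, $\err(V)\ge tW-Lt^2$, and so $S\ge\max\{W,0\}^2/4$. Without minimum nodes $G'=0$, so we may take $t'=0$ and obtain $S\ge\max\{W,0\}^2/2$. Since $\rho\to\sqrt2$ as $d\to\infty$, both asymptotic claims follow.

For $S\ge\Gamma^2/C$, it remains to bound $S$ below when $\Gamma$ is bounded. By symmetry, assume that the first decision belongs to the maximizer with probability at least $\frac12$. At each such first node, put $h=1$ below one child and $h=-1$ below the others. Put $h=0$ on all other leaves. Then $V_*(\pm th)\ge t/2$ for $t\ge0$. Averaging \eqref{eq:taylor} over $\pm th$ at $U=0$ gives $\err(V)\ge t/2-Lt^2/2$. Thus $S\ge\frac18$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:node}}

\begin{proof}
\emph{The optimal price of the stopping tree.} Let $Q_0$ give probability $\frac14$ to each continuing move and spread the rest uniformly over the stopping moves. Let $\nu(z)$ count the decisions leading to $z$. Put $H(z)=2^j$ if $z$ is reached by stopping at stage $j$, and $H(z)=0$ otherwise. Then
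\[
\log\frac1{Q_0}\le(2\nu+H^2)\log2 .
\]
Every policy has $\E_\pi\nu\le2$. A deterministic policy can reach at most one stopping leaf, with probability $2^{-j}$ if its stage is $j$. By linearity, $\E_\pi H\le1$ for all policies. Also $\log(1/\pi)\le\log(1/Q_0)+Q_0/\pi$ and $\E_\pi[Q_0/\pi]\le1$. Subadditivity and concavity of the square root give
\[
\Gamma\le\sqrt2+3\sqrt{\log2}\le4 .
\]
Theorem~\ref{thm:general} now gives $S\le31$.

\emph{Free energy on the stopping tree.} Let $V$ be a free energy valuation and $x$ a node at stage $j<J$. Some stopping move at $x$ has prior probability at most $2^{-4^j}$, and a deterministic policy reaches and takes this move with probability $2^{-j}$. Lemma~\ref{lem:calc}(c) gives
\[
\beta(x)\ge\frac{2^j\log2}{\err(V)} .
\]
Now let $\pi$ choose uniformly between the two continuing moves at every decision node. Put $h=1$ on the leaf at which chance ends the game after the first continuing move, and $h=-1$ on the corresponding leaf for the second. Put $h=0$ on stopping leaves and at stage $J$.

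The conditional mean of $h$ is $0$ at each decision node and $\pm\frac12$ at its two chance children. So $\Var_x=\frac14$. Stage $j$ is reached with probability $2^{-j}$, and the equality in Lemma~\ref{lem:calc}(a) yields
\[
\sen(V)\ge\sum_{j=0}^{J-1}2^{-j}\cdot\frac{2^j\log2}{\err(V)}\cdot\frac14=\frac{J\log2}{4\err(V)} .
\]
The tree has depth $2J$ and at most $2^{4^{J-1}}+2$ moves per decision. Taking the largest $J$ permitted by $T$ and $K$ proves the lower bound on the supremum. If no $J\ge1$ is permitted, $\Snode/S\ge1$ suffices.

\emph{An allocation for an arbitrary tree.} At a decision node $x$, order the probabilities $q_a=Q_*(a|x)$ so that $q_1\ge q_2\ge\cdots$. Define
\[
w_a=\max\{q_a,q_2/K\},\qquad \ell_a=\log\frac1{w_a},\qquad Q(a|x)=\frac{w_a}{\sum_{a'}w_{a'}},
\]
\[
|\beta(x)|=\sqrt{s(x)^2+\max_a\ell_a}.
\]
Since $s(xa)^2=s(x)^2+\log(1/q_a)$, we have
\begin{equation}\label{eq:beta}
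|\beta(x)|\le\max_as(xa),\qquad
\beta(x)^2\le s(xa)^2+\log K\quad\text{for all }a\ge2 .
\end{equation}
Moreover $\sum_aw_a\le1+q_2$ and $q_2\le1-q_1\le\log(1/q_1)\le\ell_a$. Hence $\log(1/Q(a|x))\le2\ell_a$, and
\[
\frac1{|\beta(x)|}\log\frac1{Q(a|x)}\le\frac{2\ell_a}{\sqrt{s(x)^2+\ell_a}}
\le4\Bigl(\sqrt{s(x)^2+\ell_a}-s(x)\Bigr)\le4\bigl(s(xa)-s(x)\bigr).
\]
These terms telescope, as in the analysis of adaptive learning rates \citep{ACG02}, to give $r(z)\le4s(z)$. By Lemmas~\ref{lem:calc}(c) and~\ref{lem:equal}, some valuation $V$ with these temperatures has $\err(V)\le4\Lambda$.

\emph{Sensitivity in terms of $T$.} Fix $\pi$ and $h$ in Lemma~\ref{lem:calc}(a). The function $s$ is nondecreasing along paths. Modify $\pi$ at one depth so that it always chooses the child with the largest $s$. By \eqref{eq:beta} and Lemma~\ref{lem:equal}, the sum of $\Prob_\pi(x)|\beta(x)|$ over the decision nodes at that depth is at most $\Lambda$. As $\Var_x\le1$, we get $\sen(V)\le T\Lambda$.

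\emph{Sensitivity in terms of $K$.} For $j\ge0$ put
\[
D_j=\{x:2^j\le|\beta(x)|<2^{j+1}\},\qquad v_j=\sum_{x\in D_j}\Prob_\pi(x)\Var_x .
\]
It suffices to bound $\sum_j2^{j+1}v_j$. Modify $\pi$ on $D_j$ so that it chooses the child with the largest $s$. This preserves the probability of meeting $D_j$ and ensures $s(z)\ge2^j$ on that event. Lemmas~\ref{lem:calc}(b) and~\ref{lem:equal} give $2^jv_j\le\Lambda$. The indices with $4^j<2\log K$ therefore contribute at most $(3+\log_2\log K)\Lambda$.

For any other index put $\tau_j=2^j/\sqrt2$. By \eqref{eq:beta}, $s(xa)\ge\tau_j$ whenever $x\in D_j$ and $a\ge2$. We split $D_j$ into two parts.

By Lemma~\ref{lem:calc}(b), the nodes with $s(x)\ge\tau_j$ contribute at most $\Prob_\pi(s(z)\ge\tau_j)$ to $v_j$.

For the nodes with $s(x)<\tau_j$, bound the variance by the mean squared distance from the value at the first child. This gives $\Var_x\le4\sum_{a\ge2}\pi(a|x)$. A path can take a move $a\ge2$ at only one such node, because that move takes $s$ across $\tau_j$. These nodes thus contribute at most $4\Prob_\pi(s(z)\ge\tau_j)$.

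In total, the indices with $4^j\ge2\log K$ contribute at most
\[
5\,\E_\pi\sum_{j:\,2^j\le\sqrt2\,s(z)}2^{j+1}\le20\sqrt2\,\E_\pi s\le29\Lambda .
\]
We conclude that
\[
\Snode\le4\min\{T,\,32+\log_2\log K\}\,\Lambda^2 .
\]
Finally, $\Lambda^2\le CS$ by Theorem~\ref{thm:general}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}}

\begin{proof}
Since $\Stime/\Snode\le\Stime/S\le\Sone/S$, it is enough to bound the last ratio above and the first below.

Let $Q_0$ choose each child in proportion to its number of leaves, so that $Q_0(z)\ge1/N$. Take $|\beta|=1$ and the prior with $Q(z)=\frac12(Q_*(z)+Q_0(z))$. Then
\[
r(z)\le\min\{s(z)^2,\log2N\}\le s(z)\sqrt{\log2N}.
\]
Lemmas~\ref{lem:calc} and~\ref{lem:equal} give $\Sone\le\Lambda\sqrt{\log2N}$. This is at most $CS\sqrt{\log N}$, because $\Lambda\le\Lambda^2\le CS$.

For the lower bound let $H\ge4$ be an integer and $q=H^{-1/2}$. The root is a chance node. With probability $q$ it leads to a complete binary tree of maximum nodes of height $H$. For each $t=1,\dots,H$, with probability $(1-q)/H$ it leads to a single binary maximum node at depth $t$, reached through chance nodes with one child.

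There are $2^H+2H$ leaves. Jensen's inequality gives $\Gamma\le q\sqrt{1+H\log2}+\sqrt{1+\log2}\le3$. Hence $\Snode\le C$ by Theorems~\ref{thm:general} and~\ref{thm:node}.

Let $\beta_t$ be the inverse temperature at depth $t$. In Lemma~\ref{lem:calc}(c), always take the move with the smaller prior probability. In Lemma~\ref{lem:calc}(a), take $\pi$ uniform and $h=\pm1$ at the single decisions. This gives
\[
\err(V)\ge q\log2\sum_{t=1}^H\frac1{\beta_t},\qquad
\sen(V)\ge\frac1{2H}\sum_{t=1}^H\beta_t .
\]
By Cauchy--Schwarz, $\Stime\ge\frac{\log2}2\sqrt H$. Choose the largest $H$ with $2^H+2H\le N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

\begin{proof}
As in \citet{ALST14}, write the regret on a given sequence as
\begin{equation}\label{eq:regret}
\bigl[V_*(Y_n)-V(Y_n)+V(0)\bigr]+\sum_{t=1}^n\bigl[V(Y_t)-V(Y_{t-1})-\langle\nabla V(Y_{t-1}),U_t\rangle\bigr].
\end{equation}
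This is at most $\err(V)+n\sen(V)/2$. Optimizing the rescaling of $V_{\mathrm{traj}}$ proves the first claim.

For the second, suppose that for infinitely many $n$ some free energy valuation has regret at most $\alpha\sqrt n$, where $\alpha>0$. Rescale it by $\lambda=\sqrt n$. The resulting free energy valuation $V^{(n)}$ has regret at most $\alpha$ when the utilities are bounded by $\delta=n^{-1/2}$. It is convex, vanishes at zero and is at most $V_*$. So every bracket in \eqref{eq:regret} is nonnegative. Any fixed $U$ can be reached in $O(\sqrt n)$ rounds, and therefore
\begin{equation}\label{eq:local}
0\le V_*(U)-V^{(n)}(U)\le\alpha\qquad\text{for large }n .
\end{equation}

Next put $\varphi_n(t)=V^{(n)}(U+th)$, where $\|h\|_\infty\le1$. Move to $U+th$, and then alternate between this point and $U+(t+\delta)h$. Each of the $n/2-O(\sqrt n)$ round trips adds $\delta(\varphi_n'(t+\delta)-\varphi_n'(t))$ to \eqref{eq:regret}. Hence $\varphi_n'(t+\delta)-\varphi_n'(t)\le(2\alpha+o(1))\delta$, uniformly for bounded $t$. Summing and using convexity, for fixed $t<t'$,
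\begin{equation}\label{eq:slope}
\varphi_n'(t')-\varphi_n'(t)\le2\alpha(t'-t)+o(1).
\end{equation}

We now bound the parameters of $V^{(n)}$. Fix a decision node $x$, its move $a$ of least prior probability, and a deterministic policy that can reach $xa$. Put $U=0$ on the leaves this policy can reach, and $U=-100\alpha/c(x)$ elsewhere. There are finitely many such utilities, so \eqref{eq:local} applies to all of them for large $n$. By \eqref{eq:goe}, the equilibrium policy satisfies
\[
-\alpha\le V^{(n)}(U)=\E_PU-\sum_y\frac{\Prob_P(y)}{\beta(y)}\,\mathrm{KL}\bigl(P(\cdot|y)\,\|\,Q(\cdot|y)\bigr).
\]
So the sum is at most $\alpha$, and $P$ deviates from the deterministic policy with probability at most $c(x)/100$. It follows that $\Prob_P(x)\ge0.99\,c(x)$ and $P(a|x)\ge0.99$. As $Q(a|x)\le\frac12$, the divergence at $x$ is at least $\frac12\log(1/Q(a|x))$. Thus
\[
\frac1{\beta(x)}\log\frac1{Q(a|x)}\le\frac{3\alpha}{c(x)} .
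\]
Consequently $\theta_x=1/\beta(x)$ and all the numbers $\kappa_{xa'}=\theta_x\log(1/Q(a'|x))$ are bounded. Pass to a subsequence on which they converge. The recursion
\[
V_x=\theta_x\log\sum_{a'}\exp\frac{V_{xa'}-\kappa_{xa'}}{\theta_x}
\]
extends continuously to $\theta_x=0$, where it becomes a maximum. So $V^{(n)}$ converges pointwise to a convex function $V$ of the same form.

Derivatives of convex functions converge wherever the limit is differentiable. By \eqref{eq:slope}, $V$ therefore has a $2\alpha$-Lipschitz derivative along every line $U+th$ with $\|h\|_\infty\le1$. If some limiting $\theta_x$ were zero, take such an $x$ of least depth and shift the utilities below one of its children. Then $V_x$ would have a kink. The recursions above $x$ are smooth with positive derivatives, so $V$ would have a kink as well, which is impossible.

Hence $V$ is a free energy valuation. By \eqref{eq:local}, $\err(V)\le\alpha$. Its Hessian is positive semidefinite with $d^2V[h,h]\le2\alpha$ for $\|h\|_\infty\le1$, so $\sen(V)\le2\alpha$. Therefore $\Snode\le2\alpha^2$.
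\end{proof}

\end{document}
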